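\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,booktabs,enumerate,parskip}
\usepackage[authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bi}{{\bm i}}
\newcommand{\bj}{{\bm j}}
\newcommand{\e}{{\bm e}}
\newcommand{\bN}{{\bm N}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title[Complexity Thresholds for Cross-Fitting-Free DML]{Sharp Complexity Thresholds for Cross-Fitting-Free Debiased Machine Learning with Multiway Dependence}
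\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how complex a first-stage learner can be before debiased GMM without cross-fitting breaks down under multiway clustering. Existing theory requires an entropy of smaller order than $n^{1/2}$, where $n$ is the smallest number of clusters. We show that the threshold depends on which latent shocks drive the covariates. For bounded scores in a balanced array it equals $n^{k-1/(2\nu)}$, where $k$ is the highest interaction order among these shocks and $\nu$ is a fractional matching number. Under two-way clustering, this gives $n^{1/2}$ for cluster-level covariates, $n^{3/4}$ for covariates such as distances, and $n^{3/2}$ for covariates with cell-level variation. The learner may therefore have far more parameters than there are clusters. Our main theorem contains that of Chen and Chiang (2026), and relaxes its rate condition even when nothing is assumed about the covariates. Every exponent is optimal: above the threshold, inference can fail for a correctly specified least squares first stage. The proofs rest on a new local maximal inequality for separately exchangeable arrays.
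\end{abstract}

\maketitle

\section{Introduction}

Debiased machine learning (DML) estimates a low-dimensional parameter from orthogonal moment conditions into which flexible nuisance estimates are substituted \citep{CCDDHNR,CEINR}. It is usually paired with cross-fitting, so that the score is evaluated on data the learner has not seen. With multiway clustered data this is expensive. The scheme of \citet{CKMS} splits every clustering dimension, and it removes from the training sample each cell that shares a cluster with the evaluation fold.

\citet{CC} showed that the splitting can be avoided. Extending the localisation method of \citet{BCK}, they prove that the full-sample debiased GMM estimator is asymptotically normal when the entropy $V_n$ of a class containing the estimated score is $o(n^{1/2-1/r})$. Here $n$ is the number of clusters in the shortest dimension and $r$ is the number of bounded moments of the envelope. To our knowledge, this is the weakest entropy condition available for the problem. It gains nothing from the number of cells: an array of $100$ firms and $100$ markets has $10^4$ cells, yet $n^{1/2}=10$. The simulations of \citet{CC} themselves use $125$ or $625$ spline terms with $n=25$ or $50$.

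This paper identifies the threshold for $V_n$. The relevant quantity is the share of cells that a learner of entropy $V_n$ can memorise, and for bounded scores that share has to be $o(n^{-1/2})$. Consider an $n\times n$ array. If the covariate identifies the firm, storing $V_n$ firm effects gives access to a share $V_n/n$ of the cells. If the covariate is the sum of a firm effect and a market effect, both effects must be stored, and the share is of order $V_n^2/n^2$. If it also contains a cell-level shock, cells must be stored one at a time, and the share is $V_n/n^2$. The resulting thresholds are $n^{1/2}$, $n^{3/4}$ and $n^{3/2}$.

We prove that this count is correct for any number of clustering dimensions and for arbitrary, possibly unbalanced, sample sizes. Theorem~\ref{thm:gmm} gives an asymptotically linear expansion whose remainder is governed by the memorisable share. It implies Theorem~1 of \citet{CC}, and with no further assumption it raises their exponent from $(r-2)/(2r)$ to $(r-2)/(2r-2)$. The larger gains described above follow when the covariates carry bounded $\chi^2$-information about suitable sets of shocks. Theorem~\ref{thm:lower} shows that none of the exponents can be improved. Theorem~\ref{thm:ls} shows that the enlarged range is usable: in the partially linear IV model, the same condition makes the estimation error of least squares learners $o_P(n^{-1/4})$.

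The closest precedents for this effect of the covariates are in kernel estimation with dyadic data. \citet{GNP24}, \citet{CT} and \citet{CFU} find that the cluster-level component of a kernel density estimator does not deteriorate as the bandwidth shrinks, whereas \citet{GNP21} show that the number of clusters governs regression on cluster-level covariates. These are two ends of the range that we obtain for general function classes. Two other lines of work reduce the cost of cross-fitting by different means. \citet{CSA} and \citet{CL} impose stability on the learner, and \citet{BLH} study folds that ignore the dependence, including two-way clustering with bounded cluster sizes.

Our main tool is a local maximal inequality. We decompose the empirical process over all sets of latent shocks and bound each component in two ways. The first bound involves no entropy. It extends to interactions of shocks the $\chi^2$ identity for smoothed empirical measures used by \citet{GGNP}. The second treats the component as a Rademacher chaos on a fractional Cartesian product, whose moments grow more slowly than those of a general chaos of the same order \citep{Blei,BS,BJ}. What is new is the combination of the two bounds into a localised inequality, together with the resulting thresholds and their optimality.

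Section~\ref{sec:setup} describes the sampling model and the two quantities that enter our bounds. Section~\ref{sec:gmm} contains the results on debiased GMM, Section~\ref{sec:max} states the maximal inequality, and Section~\ref{sec:concl} concludes. Proofs are in the appendix.

\section{Setup and Notation}\label{sec:setup}

Fix $K\ge1$. We observe $\{X_\bi:\bi\in[\bN]\}$, where $[\bN]=[N_1]\times\dots\times[N_K]$ and $X_\bi$ takes values in a standard Borel space. Put $N=\prod_kN_k$, $n=\min_kN_k$ and $\overline N=\max_kN_k$. The array is \emph{balanced} if $\overline N=n$.

As in \citet{CC}, the data are part of an infinite separately exchangeable and dissociated array. By the Aldous--Hoover--Kallenberg theorem \citep[Corollary 7.35]{Kal}, this means that we may write
\begin{equation}\label{eq:AHK}
X_\bi=\tau\bigl(\{U_{\bi\odot\e}\}_{\e\in\calE}\bigr),\qquad \calE=\{0,1\}^K\setminus\{\bm0\},
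\end{equation}
where $\tau$ is measurable, $\odot$ is the coordinatewise product, and the \emph{shocks} $U_\bj$ with distinct labels $\bj$ are i.i.d.\ uniform. We fix one such representation and write $X=X_{\bm1}$, where $\bm 1=(1,\dots,1)$. We identify $\e$ with its support, so that $k\in\e$ and $|\e|$ have their obvious meanings. The $k$-th unit vector is $\e_k$.

A \emph{pattern} is a non-empty set $S\subset\calE$. We write $U_S=(U_\e)_{\e\in S}$ for the corresponding shocks of cell $\bm1$, and $N_S$ for the product of the $N_k$ over all $k$ that belong to some $\e\in S$. In firm--market data, the pattern $\{10,01\}$ consists of the firm shock and the market shock, and $\{11\}$ consists of the cell-level shock. Both have $N_S=N$.

\subsection{The capacity of a pattern}
For $V\ge1$, define
\begin{equation}\label{eq:phi}
\phi_S(V)=\max\Bigl\{\prod_{k=1}^K\frac{x_k}{N_k}:\ x_k\in[1,N_k]\text{ for all }k,\ \ \prod_{k\in\e}x_k\le V\text{ for all }\e\in S\Bigr\}.
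\end{equation}
Up to rounding, $\phi_S(V)$ is the largest share of cells in a sub-array that involves at most $V$ shocks of each type $\e\in S$. After taking logarithms, \eqref{eq:phi} is a linear programme of a kind familiar from subgraph counting \citep{FK,JOR}.

Let $k_S=\max_{\e\in S}|\e|$ and $S^*=\{\e\in S:|\e|=k_S\}$. The fractional matching number of $S^*$ is
\[
\nu_S=\max\Bigl\{\sum_{\e\in S^*}w_\e:\ w_\e\ge0,\ \sum_{\e\in S^*:\,k\in\e}w_\e\le1\text{ for all }k\Bigr\}\ge1 .
\]
Lemma~\ref{lem:phi} in the appendix shows that $\phi_S(V)\le(V/n^{k_S})^{\nu_S}$, with equality in a balanced array when $n^{k_S-1}\le V\le n^{k_S}$. For $r\in(2,\infty]$, set
\begin{equation}\label{eq:kappa}
\kappa_S(r)=k_S-\frac{1}{2\nu_S(1-1/r)}\in(k_S-1,k_S).
\end{equation}
Enlarging $S$ cannot increase $\phi_S(V)$ or decrease $\kappa_S(r)$.

\subsection{The information in the covariates}
Nuisance functions typically depend on a subvector $W$ of $X$ only. The next definition keeps track of this structure.

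\begin{definition}\label{def:class}
Let $W$ be a measurable function of $X$ with values in a standard Borel space, and let $a(X)$ be a square-integrable random vector. Let $\sigma,\varepsilon>0$ and $V\ge1$. A class $\calF$ is \emph{adapted to $(W,a)$, with envelope $F$ and characteristics $(\sigma,V,\varepsilon)$}, if the following conditions hold.
\begin{enumerate}[(i)]
\item Each $f\in\calF$ has the form $f(X)=a(X)'h_f(W)$ with $\|h_f\|\le\bar h$, where $\bar h$ is finite and measurable and $\|a(X)\|\bar h(W)\le F(X)$.
\item $Pf^2\le\sigma^2$ and $P\|h_f\|^2\le\sigma^2$ for all $f\in\calF$.
\item $\log\mathcal N(\calF,\|\cdot\|_{Q,2},\varepsilon\|F\|_{Q,2})\le V$ for every finitely supported probability measure $Q$.
\end{enumerate}
\end{definition}

Condition (i) is no restriction, because $W=X$, $a=1$, $h_f=f$ and $\bar h=F$ is always available. A smaller $W$ is often preferable. For the doubly robust treatment effect score, for instance, $W$ can be the vector of controls and $a=(1,D,Y,DY)'$.

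For a pattern $S$, let $\ell_S$ be the density of the joint law of $(W,U_S)$ with respect to the product of its two marginals, and define
\begin{equation}\label{eq:info}
\calI_S=\E\bigl[\ell_S(W,U_S)\,\|a(X)\|^2\bigr],
\end{equation}
with $\calI_S=\infty$ if there is no such density. When $a=1$, $\calI_S-1$ is the $\chi^2$-mutual information between $W$ and $U_S$. It is infinite if $U_S$ determines a continuously distributed function of $W$. Section~\ref{sec:examples} gives examples in which it is bounded.

\subsection*{Notation}
We write $Pf=\E[f(X)]$, $\EN f=N^{-1}\sum_{\bi\in[\bN]}f(X_\bi)$ and $\|\EN-P\|_\calF=\sup_{f\in\calF}|\EN f-Pf|$. The Euclidean norm is $\|\cdot\|$, the $L_r(Q)$ norm is $\|\cdot\|_{Q,r}$, and $1/\infty=0$. The covering number $\mathcal N$ counts closed balls with arbitrary centres. A class with envelope $F$ is \emph{$(A,v)$-VC-type}, where $A\ge e$ and $v\ge1$, if Definition~\ref{def:class}(iii) holds with $V=v\log(A/\varepsilon)$ for all $\varepsilon\in(0,1]$. All classes are taken to be pointwise measurable, so suprema may be restricted to countable subclasses. The symbol $\lesssim$ hides constants that do not depend on $n$.

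\section{Debiased GMM with Complex First Stages}\label{sec:gmm}

The distribution, the score, the nuisance space and all function classes may change with $n$, while $K$, $d$, $q$ and $r$ are fixed. Each result holds along every sequence of models that satisfies its conditions, and is therefore uniform in the sense used by \citet{CC}.

\subsection{Main results}
Let $\psi(X,\theta,\eta)\in\R^q$ be a score with target parameter $\theta_0\in\Theta\subset\R^d$ and nuisance parameter $\eta_0$. Put
\[
\psi_0=\psi(\cdot,\theta_0,\eta_0),\qquad f(\eta)=\psi(\cdot,\theta_0,\eta)-\psi_0,\qquad m(\eta)=P\psi(\cdot,\theta_0,\eta),
\]
and $J_0=-P\partial_\theta\psi(\cdot,\theta_0,\eta_0)$. The learner $\hat\eta$ may depend on the entire sample. With $\hat\psi_N(\theta)=\EN\psi(\cdot,\theta,\hat\eta)$ and a symmetric positive semi-definite weight $\hat\Upsilon$, the estimator is
\[
\hat\theta\in\arg\min_{\theta\in\Theta}\hat\psi_N(\theta)'\,\hat\Upsilon\,\hat\psi_N(\theta).
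\]

\begin{assumption}\label{ass:reg}
The array satisfies \eqref{eq:AHK}, and the following conditions hold.
\begin{enumerate}[(i)]
\item $\Theta$ contains a ball $\Theta_0$ of fixed radius centred at $\theta_0$, and $\hat\theta-\theta_0=o_P(1)$.
\item $\hat\Upsilon-\Upsilon=o_P(1)$ for a non-random $\Upsilon$. The eigenvalues of $\Upsilon$ and of $J_0'J_0$ are bounded and bounded away from zero.
\item $\psi$ is continuously differentiable in $\theta$, and $\sup_{\|\theta-\theta_0\|\le\delta_n}\|\partial_\theta\hat\psi_N(\theta)+J_0\|=o_P(1)$ whenever $\delta_n\to0$.
\item $P\psi_0=0$ and $P\|\psi_0\|^{2+\delta}=O(1)$ for some $\delta>0$.
\item $\sqrt n\,m(\hat\eta)=o_P(1)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:class}
There are non-random sets $\Gamma_n$ with $P(\hat\eta\in\Gamma_n)\to1$, and a class $\calF_n$ that contains, up to an additive constant, every coordinate of $f(\eta)$ for $\eta\in\Gamma_n$. This class is adapted to some $(W,a)$, with envelope $F_n$ and characteristics $(\sigma_n,V_n,\varepsilon_n)$. Moreover, $\varepsilon_n\|F_n\|_{P,2}=o(n^{-1/2})$, and $\|F_n\|_{P,r}<\infty$ for some $r\in(2,\infty]$.
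\end{assumption}

Assumption~\ref{ass:reg} collects the usual GMM requirements. Its last part is the standard consequence of Neyman orthogonality and an $o_P(n^{-1/4})$ nuisance rate. Assumption~\ref{ass:class} names the radius $\sigma_n$ and the entropy $V_n$ of the localised class. Remark~\ref{rem:compare} shows that both assumptions follow from those of \citet{CC}. Define
\[
M=(J_0'\Upsilon J_0)^{-1}J_0'\Upsilon,\qquad
\Psi_n=\sum_{k=1}^K\frac{n}{N_k}\Var\bigl(\E[\psi_0(X)\mid U_{\e_k}]\bigr),\qquad
\Sigma_n=M\Psi_nM'.
\]

\begin{theorem}[Asymptotic linearity and normality]\label{thm:gmm}
Let Assumptions~\ref{ass:reg} and~\ref{ass:class} hold.
\begin{enumerate}[(i)]
\item With the sum running over all patterns,
\[
\sqrt n(\hat\theta-\theta_0)=M\sqrt n\,\EN\psi_0+\sum_SO_P(\rho_{n,S})+o_P(1),
\]
where
\[
\rho_{n,S}=\sqrt n\,\min\Bigl\{\sigma_n\sqrt{\calI_S/N_S},\ \ \sigma_n\sqrt{\phi_S(V_n)}+\|F_n\|_{P,r}\,\phi_S(V_n)^{1-1/r}\Bigr\}.
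\]
\item If $\max_S\rho_{n,S}\to0$ and the smallest eigenvalue of $\Psi_n$ is bounded away from zero, then
\[
\Sigma_n^{-1/2}\sqrt n(\hat\theta-\theta_0)\overset d\to N(0,I_d).
\]
\item Suppose that $\sigma_n=O(n^{-1/4})$, that $\|F_n\|_{P,r}=O(1)$, and that $\calI_S=O(1)$ for every pattern outside a non-empty family $\calR$. Then $\max_S\rho_{n,S}\to0$ provided that
\begin{equation}\label{eq:rate}
\sqrt n\,\max_{S\in\calR}\phi_S(V_n)^{1-1/r}\to0 .
\end{equation}
Condition \eqref{eq:rate} holds if $V_n=o(n^\kappa)$, where $\kappa=\min_{S\in\calR}\kappa_S(r)$.
\end{enumerate}
\end{theorem}

See Section~\ref{pf:gmm} for the proof. The estimator is the same in every case, and computing it requires no knowledge of $\calR$. In the leading examples, $\calR$ consists of the supersets of one pattern $S$, namely the set of shocks that drive $W$. Then $\kappa=\kappa_S(r)$, and Table~\ref{tab} lists some values.

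\begin{table}[ht]
\centering\small
\caption{Admissible entropy $V_n=o(n^\kappa)$ for a bounded envelope}\label{tab}
\begin{tabular}{cllccc}
\toprule
$K$ & Shocks driving $W$ & $S$ & $k_S$ & $\nu_S$ & $\kappa$\\
\midrule
any & one cluster effect & $\{\e_1\}$ & $1$ & $1$ & $1/2$\\
$2$ & both cluster effects & $\{10,01\}$ & $1$ & $2$ & $3/4$\\
$2$ & both, and a cell-level shock & $\{10,01,11\}$ & $2$ & $1$ & $3/2$\\
$3$ & three cluster effects & $\{100,010,001\}$ & $1$ & $3$ & $5/6$\\
$3$ & three pairwise effects & $\{110,101,011\}$ & $2$ & $3/2$ & $5/3$\\
any & all shocks & $\calE$ & $K$ & $1$ & $K-1/2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Comparison with Theorem 1 of \citealp{CC}]\label{rem:compare}
Assume the hypotheses of that theorem. They include or directly give parts (i), (ii) and (iv) of Assumption~\ref{ass:reg}. Part (iii) follows from their H\"older condition in $\theta$ and the consistency of the empirical Jacobian at $\theta_0$, which is Step~1 of their proof. Part (v) is Step~2-1 of that proof.

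Their centred class is $(A_n,v_n)$-VC-type and has $L_2(P)$ radius $O(n^{-1/4})$. Its envelope satisfies $F_n\ge1$ and $n^{1/4}\|F_n\|_{P,2}\le A_n\vee\overline N$. Hence Assumption~\ref{ass:class} holds with $W=X$, $a=1$, $\varepsilon_n=1/(n\|F_n\|_{P,2})$ and
\[
V_n=v_n\log(A_nn\|F_n\|_{P,2})\le3\overline V_n,\qquad \overline V_n:=v_n\log(A_n\vee\overline N).
\]
Since $\phi_S(V)\le V/n$, we obtain for every pattern, whatever the value of $\calI_S$,
\[
\rho_{n,S}\lesssim\Bigl(\frac{\overline V_n}{n^{1/2}}\Bigr)^{1/2}+\frac{\|F_n\|_{P,r}\,\overline V_n^{\,1-1/r}}{n^{1/2-1/r}} .
\]
The first of their remainder terms, $\rho_{n,1}$, has the order of this expression with $\overline V_n$ in place of $\overline V_n^{1-1/r}$. Their variance matrix differs from $\Sigma_n$ by $o(1)$. Both parts of their theorem therefore follow from Theorem~\ref{thm:gmm}. When $\|F_n\|_{P,r}=O(1)$, the admissible entropy rises from $o(n^{(r-2)/(2r)})$ to $o(n^{(r-2)/(2r-2)})$; at $r=4$, the exponent goes from $1/4$ to $1/3$. This particular gain comes from a truncation that is known for independent data \citep[see, e.g.,][]{KP}.
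\hfill$\lozenge$\end{remark}

\subsection{Sharpness of the rate condition}
The next result is a converse to Theorem~\ref{thm:gmm}(iii). Let $\lambda_n=1$ if $r=\infty$, and $\lambda_n=\log n$ otherwise.

\begin{theorem}[Failure above the threshold]\label{thm:lower}
Fix a pattern $S$ and $r\in(2,\infty]$. Let the sample sizes and $V_n\ge\lambda_n$ satisfy
\begin{equation}\label{eq:fail}
\sqrt n\,\phi_S(V_n/\lambda_n)^{1-1/r}\to\infty .
\end{equation}
In a balanced array, this holds whenever $V_n/(\lambda_nn^{\kappa_S(r)})\to\infty$. Then there is a sequence of models with $d=q=1$, defined for all large $n$, with the following properties.
\begin{enumerate}[(i)]
\item Assumptions~\ref{ass:reg} and~\ref{ass:class} hold with this $V_n$, and with $\sigma_n=o(n^{-1/4})$, $\|F_n\|_{P,r}\le2$ and $\Psi_n\ge1$.
\item $\calI_T\le2$ for every pattern $T$ that does not contain $S$.
\item $\eta_0$ is a regression function, and $\hat\eta$ is its least squares estimator over a class that contains $\eta_0$ and has at most $e^{V_n}$ elements.
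\item $\sqrt n(\hat\theta-\theta_0)\to-\infty$ in probability.
\end{enumerate}
\end{theorem}

See Section~\ref{pf:lower} for the proof. Adding supersets of its members to $\calR$ does not change \eqref{eq:rate}, so we may take $\calR$ to be closed under this operation. For $S\in\calR$, the models of Theorem~\ref{thm:lower} then satisfy the non-degeneracy condition and every hypothesis of Theorem~\ref{thm:gmm}(iii) except \eqref{eq:rate}. Thus the exponent $\kappa$ is optimal for every $K$, $r$ and $\calR$. For bounded envelopes there is no logarithmic gap between the two theorems.

\begin{remark}[Gaussian covariates]
The proof of Theorem~\ref{thm:lower} uses discrete covariates. The same exponents for $r=\infty$ arise with Gaussian covariates if an artificial learner is allowed. Let $W_\bi=\sum_{\e\in S}\xi_{\bi\odot\e}$ with standard normal shocks. Let $\eta_0(W)=\E[Y\mid W]$, $|Y-\eta_0(W)|\le1$ and $\psi=(Y-\eta(W))^2-\theta$.

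Rounding down a maximiser in \eqref{eq:phi} gives a sub-array $B$ with $|B|\ge2^{-K}N\phi_S(V)$ that involves at most $|S|V$ of these shocks. For each assignment $t$ of points of $N^{-3}\mathbb Z\cap[-N,N]$ to their labels, let $A_t$ be the set of points within $|S|N^{-3}$ of $\{\sum_{\e\in S}t_{\bi\odot\e}:\bi\in B\}$. The functions $\eta_0+3\cdot1_{A_t}$ form a class of entropy $O(V\log N)$ and lie within $O(1/N)$ of $\eta_0$ in $L_2(P)$. With probability approaching one, some $A_t$ contains $W_\bi$ for all $\bi\in B$. Since $f(\eta_0+3\cdot1_{A_t})\ge3\cdot1_{A_t}(W)$, the learner that picks the set containing the most observations then gives $\hat\theta-\theta_0-\EN\psi_0\ge3\cdot2^{-K}\phi_S(V)$.
\hfill$\lozenge$\end{remark}

\subsection{Verification of the information and rate conditions}\label{sec:examples}
We first identify $\calR$ in three settings, assuming $P\|a\|^2=O(1)$. None of them restricts how the remaining components of $X$ depend on the shocks.

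\begin{example}[Cell-level variation]\label{ex:cell}
Let $W\in[0,1]^p$ have a conditional density, given all shocks other than $U_{\bm1}$, that lies between $1/L$ and $L$ for a constant $L$. Averaging preserves these bounds, so $\ell_T\le L^2$ whenever $\bm1\notin T$. We may take $\calR=\{T:\bm1\in T\}$. Condition \eqref{eq:rate} becomes $\sqrt n(V_n/N)^{1-1/r}\to0$, which for a bounded envelope is
\[
V_n=o(N/\sqrt n).
\]
Here a longer second dimension helps even if $n$ stays the same.
\hfill$\lozenge$\end{example}

\begin{example}[Distances]\label{ex:dist}
Let $K=2$, and let $W$ be the great-circle distance between the location of a firm, determined by $U_{10}$, and that of a market, determined by $U_{01}$. Suppose that both locations have densities between $1/L$ and $L$ relative to the uniform law on the sphere. Given either location, the law of $W$ has a density between $1/L$ and $L$ relative to the law of the distance from a fixed point to a uniform one. Thus $\ell_T\le L^2$ unless $T\supset\{10,01\}$, and $\kappa=3/4$ for a bounded envelope.
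\hfill$\lozenge$\end{example}

\begin{example}[Gaussian error components]
Let $W=\sum_{\e\in S}\xi_\e$, where $\xi_\e\in\R^p$ is a function of $U_\e$ with a fixed non-singular centred normal law. For $T\not\supset S$, let $\varrho_1^2,\dots,\varrho_p^2\in[0,1)$ be the eigenvalues of $\Var(W)^{-1}\Var(\E[W\mid U_T])$. After a linear change of coordinates, $W_l=\varrho_lA_l+(1-\varrho_l^2)^{1/2}B_l$, where the $A_l$ and $B_l$ are independent standard normal, $\varrho_lA_l=\E[W_l\mid U_T]$, and $B$ is independent of $U_T$. Then
\[
\ell_T(W,U_T)=\prod_{l=1}^p(1-\varrho_l^2)^{-1/2}\exp\{(W_l^2-B_l^2)/2\}.
\]
The quadratic form $W_l^2-B_l^2$ has eigenvalues $\pm\varrho_l$, so
\[
\E[\ell_T(W,U_T)^\beta]=\prod_{l=1}^p(1-\varrho_l^2)^{-\beta/2}(1-\beta^2\varrho_l^2)^{-1/2}
\qquad\text{if }\beta^2\max_l\varrho_l^2<1 .
\]
By H\"older's inequality, $\calI_T=O(1)$ when $a$ has bounded moments of a sufficiently high order. We may then take $\calR=\{T:T\supset S\}$, so every row of Table~\ref{tab} occurs.
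\hfill$\lozenge$\end{example}

One may doubt whether a learner with more parameters than clusters can converge fast enough for Assumption~\ref{ass:reg}(v). We show that it can, by verifying all the conditions in the partially linear IV model. Let $X=(Y,D,Z,W)$ with $Y$, $D$ and $Z$ scalar, and let $\eta_0(W)=\E[(Y,D,Z)\mid W]$. Put $(\tilde Y,\tilde D,\tilde Z)=(Y,D,Z)-\eta_0(W)$ and $a=(1,\tilde Y,\tilde D,\tilde Z)'$. The score and the target parameter are
\[
\psi(X,\theta,\eta)=\{Z-\eta_3(W)\}\bigl\{Y-\eta_1(W)-\theta(D-\eta_2(W))\bigr\},\qquad
\theta_0=\frac{\E[\tilde Z\tilde Y]}{\E[\tilde Z\tilde D]},
\]
and we take $\Theta=\R$ and $\hat\Upsilon=1$.

\begin{theorem}[Least squares learners]\label{thm:ls}
Suppose that the following conditions hold for some $C<\infty$ and $r\in(4,\infty]$.
\begin{enumerate}[(a)]
\item $\|a\|_{P,r}\le C$, $\E[\|a\|^2\mid W]\le C$, $|\E[\tilde Z\tilde D]|\ge1/C$ and $\Psi_n\ge1/C$. Also, $\calI_S\le C$ for every pattern outside a non-empty family $\calR$.
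\item $\calG_n$ is an $(A_n,v_n)$-VC-type class of functions of $W$ with constant envelope $C$. Each coordinate of $\eta_0$ is bounded by $C$ and lies within $o(n^{-1/4})$ of $\calG_n$ in $L_2(P)$.
\item $\hat\eta$ minimises $\EN\|(Y,D,Z)-\eta(W)\|^2$ over $\eta\in\calG_n^3$, up to an error $o_P(n^{-1/2})$.
\item Condition \eqref{eq:rate} holds with $V_n=v_n\log(A_nn)$.
\end{enumerate}
Then $\|\hat\eta-\eta_0\|_{P,2}=o_P(n^{-1/4})$ and $\Sigma_n^{-1/2}\sqrt n(\hat\theta-\theta_0)\overset d\to N(0,1)$.
\end{theorem}

See Section~\ref{pf:ls} for the proof. The entropy requirement in (b) is met by truncated sparse generalised linear models, regression trees and ReLU networks. Their VC characteristics are computed in Theorem~2 of \citet{CC}, which restricts the entropy to $o(n^{1/4})$.

For a concrete case, let the data be bounded and let $\eta_0$ lie in a H\"older ball of smoothness $s$ on $[0,1]^p$. Piecewise polynomials with $v_n$ coefficients have approximation error $O(v_n^{-s/p})$. Conditions (b) and (d) can therefore be met together once $s>p/(4\kappa)$. Under two-way clustering, the requirement is $s>p/2$ for unrestricted covariates, $s>p/3$ when $\kappa=3/4$, and $s>p/6$ in Example~\ref{ex:cell}.

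\subsection{Variance estimation}
The cluster-robust variance estimator of \citet{CC} needs no change. Let $\hat\psi_{k,c}$ be the average of $\psi(X_\bi,\hat\theta,\hat\eta)$ over the cells with $i_k=c$. With $\hat J=-\partial_\theta\hat\psi_N(\hat\theta)$ and $\hat M=(\hat J'\hat\Upsilon\hat J)^{-1}\hat J'\hat\Upsilon$, it is
\[
\hat\Sigma=\hat M\hat\Psi\hat M',\qquad \hat\Psi=\sum_{k=1}^K\frac n{N_k^2}\sum_{c=1}^{N_k}\hat\psi_{k,c}\hat\psi_{k,c}' .
\]

\begin{theorem}[Consistent variance estimation]\label{thm:var}
Let Assumptions~\ref{ass:reg} and~\ref{ass:class} hold with $\sigma_n\to0$, $\|F_n\|_{P,r}=O(1)$ and $\max_S\rho_{n,S}\to0$. If $\EN\sup_{\theta\in\Theta_0}\|\partial_\theta\psi(\cdot,\theta,\hat\eta)\|^2=O_P(1)$, then $\hat\Sigma-\Sigma_n=o_P(1)$.
\end{theorem}

See Section~\ref{pf:var} for the proof. In the setting of Theorem~\ref{thm:ls}, $|\partial_\theta\psi|\lesssim\|a\|^2$, and the other hypotheses are checked in the proof of that theorem. The usual Wald interval is therefore valid there.

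\section{A Local Maximal Inequality under Separate Exchangeability}\label{sec:max}

This section is non-asymptotic. We use the Hoeffding decomposition over all subsets of the shocks; see \citet{JN} and, for two-way arrays, \citet{Men} and \citet{LM}. Let $g$ be a square-integrable function of $U_\calE$ with values in a separable Hilbert space. For $S\subset\calE$, put
\[
P_Sg=\E[g\mid U_S],\qquad \pi_Sg=\sum_{T\subset S}(-1)^{|S\setminus T|}P_Tg ,
\]
where $T$ may be empty. The $\pi_S$ are orthogonal projections that sum to the identity, and $\pi_Sg$ integrates to zero in each of its arguments. Regarding $f(X)$ as a function of $U_\calE$, we obtain
\begin{equation}\label{eq:hoeff}
\EN f-Pf=\sum_{S\ne\emptyset}H_S(f),\qquad
H_S(g):=\frac1N\sum_{\bi\in[\bN]}(\pi_Sg)\bigl(\{U_{\bi\odot\e}\}_{\e\in S}\bigr).
\end{equation}

\begin{theorem}[Local maximal inequality]\label{thm:max}
Let $\calF$ be adapted to $(W,a)$, with envelope $F$ and characteristics $(\sigma,V,\varepsilon)$. Suppose that $0<\|F\|_{P,r}<\infty$ for some $r\in[2,\infty]$, and set
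\[
\mathfrak B=\max_S\,\min\Bigl\{\sigma\sqrt{\calI_S/N_S},\ \ \sigma\sqrt{\phi_S(V)}+\|F\|_{P,r}\,\phi_S(V)^{1-1/r}\Bigr\}+\varepsilon\|F\|_{P,2}.
\]
There is a constant $C_K$, depending only on $K$, such that
\begin{equation}\label{eq:max1}
\E\|\EN-P\|_\calF\le C_K\mathfrak B
\end{equation}
and, for every $b>0$,
\begin{equation}\label{eq:max2}
\E\sup_{f\in\calF}\EN f^2\le\sigma^2+C_K\,b\,\mathfrak B+P[F^21\{F>b\}].
\end{equation}
\end{theorem}

See Section~\ref{pf:max} for the proof. In Example~\ref{ex:cell} with a bounded envelope, \eqref{eq:max1} reads
\[
\E\|\EN-P\|_\calF\lesssim\frac{\sigma}{\sqrt n}+\sigma\sqrt{\frac VN}+\frac VN+\varepsilon .
\]
Apart from the first term, this is the familiar bound for $N$ independent observations. Clustering costs only $\sigma/\sqrt n$, as it would for a single function.

\begin{remark}
The decomposition used by \citet{CC} merges all patterns that involve the same clustering dimensions. For $K=2$, it places the cell-level shock and the firm--market interaction in one term, which is then bounded as a chaos of order two. The two parts have the same order of variance but different capacities, namely $V/N$ and $V^2/N$ when $V\le n$. Separating them is what distinguishes the exponents $3/2$ and $3/4$.
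\hfill$\lozenge$\end{remark}

\section{Conclusion}\label{sec:concl}

Under multiway clustering, the number of clusters sets the precision of a debiased GMM estimator, but it does not by itself set the admissible complexity of the first stage. That limit is given by the capacity of the shocks that drive the covariates, and for bounded scores it ranges from $n^{1/2}$ to $N/\sqrt n$.

The results have some limitations. The lower bound is a worst-case statement, so particular learners may remain valid above the threshold. We leave open the boundary case, and a factor $\log n$ when $r<\infty$. The information $\calI_S$ can grow exponentially with the dimension of $W$, so the largest gains concern flexible functions of a moderate number of covariates. Finally, the normal limit still relies on the non-degeneracy of $\Psi_n$.

\appendix
\section{Appendix}

\subsection{Proofs of the main results}
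Theorem~\ref{thm:max} is proved last. Its proof uses only the lemmas in Section~\ref{sec:aux}.

\subsubsection{Proof of Theorem~\ref{thm:gmm}}\label{pf:gmm}
\quad

\textbf{Step 1.} With probability approaching one, $\hat\theta$ is interior and satisfies $\hat J'\hat\Upsilon\hat\psi_N(\hat\theta)=0$, where $\hat J=-\partial_\theta\hat\psi_N(\hat\theta)$. Moreover,
\[
\hat\psi_N(\hat\theta)=\hat\psi_N(\theta_0)-\bar J(\hat\theta-\theta_0),\qquad
\bar J=-\int_0^1\partial_\theta\hat\psi_N\bigl(\theta_0+t(\hat\theta-\theta_0)\bigr)\,dt .
\]
By consistency, $P(\|\hat\theta-\theta_0\|\le\delta_n)\to1$ for some $\delta_n\to0$. Assumption~\ref{ass:reg}(iii) then shows that $\hat J$ and $\bar J$ both equal $J_0+o_P(1)$. Using Assumption~\ref{ass:reg}(ii), we obtain
\[
\sqrt n(\hat\theta-\theta_0)=\{M+o_P(1)\}\bigl\{\sqrt n\,\EN\psi_0+\sqrt n\,m(\hat\eta)+\sqrt n(\EN-P)f(\hat\eta)\bigr\},
\]
with $M$ bounded. The first of the three terms is $O_P(1)$ by \eqref{eq:hoeff}, Lemma~\ref{lem:var} and $N_S\ge n$. The second is $o_P(1)$ by assumption. Since $\EN-P$ annihilates constants, each coordinate of the third is at most $\sqrt n\|\EN-P\|_{\calF_n}$ in absolute value when $\hat\eta\in\Gamma_n$. Theorem~\ref{thm:max} and Markov's inequality bound this by $O_P(\max_S\rho_{n,S})+o_P(1)$, which proves (i).

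\textbf{Step 2.} Every pattern other than $\{\e_1\},\dots,\{\e_K\}$ has $N_S\ge n^2$. Lemma~\ref{lem:var} therefore gives
\[
\sqrt n\,\EN\psi_0=\sum_{k=1}^K\frac{\sqrt n}{N_k}\sum_{c=1}^{N_k}t_{k,c}+O_P(n^{-1/2}),\qquad
t_{k,c}=(P_{\{\e_k\}}\psi_0)(U_{c\e_k}).
\]
The $t_{k,c}$ are independent and centred, and the double sum has variance $\Psi_n$. The $(2+\delta)$-th absolute moments of its summands add up to $O(\sum_kN_k(\sqrt n/N_k)^{2+\delta})=O(n^{-\delta/2})$. Because $MJ_0=I_d$ and $J_0$ is bounded, the non-degeneracy condition makes $\Sigma_n^{-1/2}$ bounded. Lyapunov's theorem and the Cram\'er--Wold device now give (ii).

\textbf{Step 3.} For $S\notin\calR$, we have $\rho_{n,S}\le\sigma_n\sqrt{\calI_S}\to0$. For $S\in\calR$, put $u_n=\sqrt n\,\phi_S(V_n)^{1-1/r}$. Since $\phi_S\le1$,
\[
\rho_{n,S}\lesssim\{\sqrt n\,\phi_S(V_n)\}^{1/2}+u_n\le u_n^{1/2}+u_n .
\]
Finally, Lemma~\ref{lem:phi}(ii) and \eqref{eq:kappa} give $u_n\le(V_n/n^{\kappa_S(r)})^{\nu_S(1-1/r)}$. This proves (iii). \qed

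\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
The claim about balanced arrays follows from the equality case of Lemma~\ref{lem:phi}(ii) and the monotonicity of $\phi_S$. Throughout, $n$ is large.

\textbf{Step 1 (parameters).} Put $V=V_n/\lambda_n$ and $\Lambda=\sqrt n\,\phi_S(V)^{1-1/r}\to\infty$. From $\phi_S(V)\le\min\{1,V/n\}$ and $r>2$, we see that $\Lambda\le\min\{\sqrt n,\sqrt V\}$ and that $V$ grows at least as a positive power of $n$. Let $g=\Lambda^{1/(2K^2)}$, so that $g\to\infty$, $g\le n$ and $g^{K+1}\le V$.

Let $(y_k)$ attain $\phi_S(V)$, and set $x_k=\max\{g^{-K}y_k,g\}$. Then $g\le x_k\le\min\{N_k,gy_k\}$. For $\e\in S$, either $x_k=g$ for all $k\in\e$, or $x_k=g^{-K}y_k$ for some $k\in\e$. In both cases,
\begin{equation}\label{eq:slack}
\prod_{k\in\e}x_k\le V/g .
\end{equation}
Put $p=\prod_k(x_k/N_k)\ge\Lambda^{-1/2}\phi_S(V)$ and $L=\sqrt n\,p^{1-1/r}\ge\Lambda^{1/2}$. Thus $L\to\infty$, and in particular $p\ge1/n$. Define
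\[
c=p^{-1/r}L^{-3/4},\qquad s=\lfloor V\rfloor,\qquad l_n=\lceil r^{-1}\log_2n\rceil,\qquad \sigma_n^2=c^2p\,2^{-l_n}.
\]
Since $2^{l_n}\ge p^{-1/r}$, we have
\begin{equation}\label{eq:params}
cp\le cp^{1/r}\le1,\qquad \sqrt n\,cp=L^{1/4}\to\infty,\qquad \sqrt n\,\sigma_n^2\le L^{-1/2}\to0 .
\end{equation}
Also $l_n\le s/2$ and $(l_n+1)\log2\le0.7\lambda_n$.

\textbf{Step 2 (the model).} Let each shock $U_\bj$ encode four independent variables: $R_\bj$ uniform on $[0,1]$, $G_\bj$ uniform on $\mathbb F_2^s$, and Rademacher signs $\omega_\bj$ and $\xi_\bj$. Choose $k_0$ with $N_{k_0}=n$, and set
\begin{gather*}
Z_\bi=\prod_{k=1}^K1\{R_{\bi\odot\e_k}\le x_k/N_k\},\qquad
\bar G_\bi=\sum_{\e\in S}G_{\bi\odot\e},\qquad W_\bi=(Z_\bi,\bar G_\bi),\\
D_\bi=\prod_{\e\in S}\omega_{\bi\odot\e},\qquad
Y_\bi=D_\bi\bigl\{2+\xi_{\bi\odot\e_{k_0}}+c(Z_\bi-p)\bigr\}.
\end{gather*}
We observe $X=(Y,D,W)$ and use the score $\psi=D\{Y-\eta(W)\}-\theta$, with $\Theta=\R$ and $\hat\Upsilon=1$. The sign $D$ is symmetric and independent of $(W,\xi_{\e_{k_0}})$. Hence $\eta_0:=\E[Y\mid W]=0$, $\theta_0=2$, and $m(\eta)=0$ for every $\eta$. Moreover, $\psi_0=\xi_{\e_{k_0}}+c(Z-p)$ satisfies $\|\psi_0\|_{P,r}\le3$ and $\Psi_n\ge1$, and the Jacobian is constant.

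Let $\calH_n$ consist of the zero function and all functions
\[
\eta_t(z,u)=c\,z\,(-1)^{t_0\cdot u}\prod_{l=1}^{l_n}1\{t_l\cdot u=0\},
\]
where $t_0,\dots,t_{l_n}\in\mathbb F_2^s$ and $t_1,\dots,t_{l_n}$ are linearly independent. The product is empty when $r=\infty$. We have
\[
|\calH_n|\le1+2^{(l_n+1)s}\le1+e^{0.7V_n}\le e^{V_n},\qquad \|\eta_t\|_{P,2}=\sigma_n .
\]
Let $\hat\eta$ be any minimiser of $\EN(Y-\eta(W))^2$ over $\calH_n$. Assumption~\ref{ass:class} holds with $\Gamma_n=\calH_n$, $a=-D$, $h_f=\eta$, $F_n=\bar h=1+cZ$ and $\varepsilon_n=1/n$. By \eqref{eq:params}, $\|F_n\|_{P,r}\le2$ and $\sigma_n=o(n^{-1/4})$. The estimator satisfies
\begin{equation}\label{eq:thetalow}
\hat\theta-\theta_0=\EN\psi_0-\EN[D\hat\eta(W)].
\end{equation}
Here $\EN\psi_0=O_P(n^{-1/2})$ by Lemma~\ref{lem:var}. The last term is at most $c\,\EN Z$ in absolute value, which has mean $cp\le L^{-3/4}\to0$. Thus $\hat\theta$ is consistent, and (i) and (iii) hold.

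\textbf{Step 3 (information).} If $T\not\supset S$, pick $\e\in S\setminus T$. The summand $G_\e$ makes $\bar G$ uniform and independent of $(Z,U_T)$. Therefore
\[
\ell_T\bigl((z,u),U_T\bigr)=\frac{P(Z=z\mid U_T)}{P(Z=z)}\le\frac1{P(Z=z)} .
\]
As $|a|=1$ and $Z$ takes at most two values, $\calI_T\le2$. This is (ii).

\textbf{Step 4 (memorisation).} The set $B=\{\bi\in[\bN]:Z_\bi=1\}$ is a product $B_1\times\dots\times B_K$, where $|B_k|$ is binomial with mean $x_k\ge g\to\infty$. With probability approaching one, $x_k/2\le|B_k|\le2x_k$ for all $k$. On this event $\EN Z\ge2^{-K}p$. By \eqref{eq:slack}, the set of labels $\mathcal L=\{\bi\odot\e:\bi\in B,\ \e\in S\}$ has at most $|S|2^KV/g\le s/2$ elements.

The set $\mathcal L$ is determined by the $R_\bj$. Given these variables, the vectors $G_\bj$, $\bj\in\mathcal L$, are i.i.d.\ uniform. They are therefore linearly dependent with probability at most $\sum_{l<|\mathcal L|}2^{l-s}\le2^{-s/2}$. When they are linearly independent, there is a $t_0$ with $(-1)^{t_0\cdot G_\bj}=\omega_\bj$ for all $\bj\in\mathcal L$. Their annihilator has dimension at least $s/2\ge l_n$, so it contains linearly independent $t_1,\dots,t_{l_n}$. For this choice of $t$,
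\[
\eta_t(W_\bi)=cD_\bi Z_\bi\qquad\text{for all }\bi\in[\bN].
\]
Every member of $\calH_n$ vanishes when $z=0$ and takes values in $\{0,c,-c\}$. When $Z_\bi=1$, we have $D_\bi Y_\bi\ge1+c-cp\ge c$, so $cD_\bi$ is the unique point of $\{0,c,-c\}$ closest to $Y_\bi$. It follows that every least squares solution satisfies $\hat\eta(W_\bi)=cD_\bi Z_\bi$ for all $\bi$. By \eqref{eq:thetalow} and \eqref{eq:params}, with probability approaching one,
\[
\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\EN\psi_0-\sqrt n\,c\,\EN Z\le O_P(1)-2^{-K}L^{1/4}.
\]
This proves (iv). \qed

\subsubsection{Proof of Theorem~\ref{thm:ls}}\label{pf:ls}
\quad

\textbf{Step 1 (a local bound).} Write $(R_1,R_2,R_3)=(\tilde Y,\tilde D,\tilde Z)$. For $\eta\in\calG_n^3$, put $\Delta=\eta-\eta_0$ and
\[
f_{kl,\eta}=-R_k\Delta_l-R_l\Delta_k+\Delta_k\Delta_l,\qquad k,l\in\{1,2,3\}.
\]
Then $Pf_{kl,\eta}=P[\Delta_k\Delta_l]$. Since $\Delta$ is uniformly bounded, $f_{kl,\eta}=a'h(W)$ with $\|h\|\lesssim\|\Delta\|\lesssim1$. The conditional moment bound in (a) gives $\|f_{kl,\eta}\|_{P,2}\lesssim\|\Delta\|_{P,2}$. Moreover,
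\[
|f_{kl,\eta}-f_{kl,\bar\eta}|\lesssim\|a\|\,\|\eta(W)-\bar\eta(W)\| .
\]
Given a finitely supported $Q$, apply the VC-type bound for $\calG_n$ to the law of $W$ under the probability measure proportional to $\|a\|^2dQ$. This shows that
\[
\calF(\delta)=\{f_{kl,\eta}:k,l\le3,\ \|\Delta\|_{P,2}<\delta\}
\]
is adapted to $(W,a)$, with envelope $C'\|a\|$ and characteristics $(C'\delta,C'V_n,1/n)$, for a constant $C'\ge1$. Put $\zeta_n^2=n^{-1}+\max_{S\in\calR}\phi_S(V_n)^{1-1/r}$, which is $o(n^{-1/2})$ by (d). Theorem~\ref{thm:max} and Lemma~\ref{lem:phi}(i) yield
\begin{equation}\label{eq:local}
\E\|\EN-P\|_{\calF(\delta)}\lesssim\delta\zeta_n+\zeta_n^2\qquad\text{for all }\delta>0 .
\end{equation}

\textbf{Step 2 (the nuisance rate).} The excess loss is $q_\eta=\sum_kf_{kk,\eta}$, and $Pq_\eta=\|\Delta\|_{P,2}^2$. By (b), there is a non-random $\eta^*\in\calG_n^3$ with $Pq_{\eta^*}=o(n^{-1/2})$. By \eqref{eq:local}, $\EN q_{\eta^*}=o_P(n^{-1/2})$. Condition (c) then gives $\EN q_{\hat\eta}\le o_P(n^{-1/2})$.

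Fix $u>0$ and let $\delta=un^{-1/4}$. With probability approaching one, $\EN q_{\hat\eta}\le\delta^2/2$. If also $2^j\delta\le\|\hat\eta-\eta_0\|_{P,2}<2^{j+1}\delta$ for some $j\ge0$, then $3\|\EN-P\|_{\calF(2^{j+1}\delta)}\ge4^j\delta^2/2$. By Markov's inequality and \eqref{eq:local},
\[
P(\|\hat\eta-\eta_0\|_{P,2}\ge\delta)\lesssim o(1)+\sum_{j\ge0}\frac{2^j\delta\zeta_n+\zeta_n^2}{4^j\delta^2}\to0 .
\]
This proves the first claim.

\textbf{Step 3 (the target parameter).} By (a), $\theta_0$ and $J_0=\E[\tilde Z\tilde D]$ are bounded. Hence $|\psi_0|\lesssim\|a\|^2$, and Assumption~\ref{ass:reg}(iv) holds because $r>4$. Take $\Gamma_n=\{\eta\in\calG_n^3:\|\Delta\|_{P,2}<n^{-1/4}\}$. Since $f(\eta)=f_{31,\eta}-\theta_0f_{32,\eta}$, the argument of Step~1 verifies Assumption~\ref{ass:class} and the hypotheses of Theorem~\ref{thm:gmm}(iii). Also $|m(\hat\eta)|\lesssim\|\hat\eta-\eta_0\|_{P,2}^2=o_P(n^{-1/2})$.

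The empirical Jacobian $\hat J=\EN[\tilde Z\tilde D]+\EN f_{32,\hat\eta}$ does not depend on $\theta$. Lemma~\ref{lem:var} and \eqref{eq:local} show that $\hat J=J_0+o_P(1)$ and that $\hat\psi_N(\theta_0)=o_P(1)$. Hence $\hat\theta-\theta_0=\hat\psi_N(\theta_0)/\hat J=o_P(1)$. Assumption~\ref{ass:reg} therefore holds, and Theorem~\ref{thm:gmm} applies. \qed

\subsubsection{Proof of Theorem~\ref{thm:var}}\label{pf:var}
Apply \eqref{eq:max2} to $\calF_n$, letting first $n\to\infty$ and then $b\to\infty$. Since $F_n^2$ is uniformly integrable, this gives $\sup_{f\in\calF_n}\EN f^2=o_P(1)$. When $\hat\eta\in\Gamma_n$, each coordinate of $f(\hat\eta)$ differs from a member of $\calF_n$ by a constant of size at most $\|m(\hat\eta)\|+\sigma_n$. Hence $\EN\|f(\hat\eta)\|^2=o_P(1)$. The mean value inequality in $\theta$ and the consistency of $\hat\theta$ now give
\begin{equation}\label{eq:insample}
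\EN\|\psi(\cdot,\hat\theta,\hat\eta)-\psi_0\|^2=o_P(1).
\end{equation}

Let $\bar\psi_{k,c}$ be the average of $\psi_0(X_\bi)$ over the cells with $i_k=c$, and let $t_{k,c}$ be as in Section~\ref{pf:gmm}. By Jensen's inequality, $N_k^{-1}\sum_c\|\hat\psi_{k,c}-\bar\psi_{k,c}\|^2$ is at most the left side of \eqref{eq:insample}. Given $U_{c\e_k}$, two of these cells are independent unless they share a further coordinate, which happens for a fraction at most $K/n$ of the pairs. Thus $\E\|\bar\psi_{k,c}-t_{k,c}\|^2\le KP\|\psi_0\|^2/n$, and so
\[
N_k^{-1}\sum_c\|\hat\psi_{k,c}-t_{k,c}\|^2=o_P(1).
\]
For each $k$, the $t_{k,c}$ are i.i.d.\ and centred, with bounded $(2+\delta)$-th moments. The weak law of large numbers gives $N_k^{-1}\sum_ct_{k,c}t_{k,c}'=\Var(t_{k,1})+o_P(1)$. By the Cauchy--Schwarz inequality, $\hat\Psi=\Psi_n+o_P(1)$. Since $\hat M=M+o_P(1)$, and $M$ and $\Psi_n$ are bounded, the result follows. \qed

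\subsubsection{Proof of Theorem~\ref{thm:max}}\label{pf:max}
In this proof, implied constants depend only on $K$. In Steps 1--3, $\calG$ is any class adapted to $(W,\tilde a)$, where $\|\tilde a\|\le\|a\|$, with envelope $F$ and characteristics $(\sigma,V,2\varepsilon)$. We may take $\calG$ to be countable. Put $\hat\sigma(\calG)^2=\E\sup_{f\in\calG}\EN f^2$.

\textbf{Step 1 (the information bound).} Suppose that $\calI_S<\infty$. Let $\bar a(w,u)=\E[\tilde a(X)\mid W=w,U_S=u]$, and let $\mathbb H$ be the Hilbert space of square-integrable vector-valued functions of $W$. Define $g(u)=\ell_S(\cdot,u)\bar a(\cdot,u)$. By the definition of $\ell_S$ and Jensen's inequality,
\[
\E\|g(U_S)\|_{\mathbb H}^2=\E\bigl[\ell_S(W,U_S)\|\bar a(W,U_S)\|^2\bigr]\le\calI_S .
\]
For $f\in\calG$, almost surely,
\[
P_Sf=\E[\bar a(W,U_S)'h_f(W)\mid U_S]=\langle g(U_S),h_f\rangle_{\mathbb H}.
\]
Since $\pi_Sf=\pi_SP_Sf$, linearity gives $H_S(f)=\langle H_S(g),h_f\rangle_{\mathbb H}$. We have $\|h_f\|_{\mathbb H}\le\sigma$, so Lemma~\ref{lem:var} yields
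\begin{equation}\label{eq:A}
\E\sup_{f\in\calG}|H_S(f)|\le\sigma\sqrt{\calI_S/N_S}.
\end{equation}

\textbf{Step 2 (symmetrisation).} We use a variant of the standard symmetrisation for degenerate $U$-processes and exchangeable arrays \citep{CK,DDG}. Let $(U'_\bj)$ be an independent copy of the shocks. For $T\subset S$, let $X^T_\bi$ be obtained from \eqref{eq:AHK} by replacing $U_{\bi\odot\e}$ with $U'_{\bi\odot\e}$ for $\e\in T$. Each array $X^T$ has the law of the original array. Define
\[
\nabla_\bi f=\sum_{T\subset S}(-1)^{|T|}f(X_\bi^T).
\]
Condition on all unprimed shocks of the types $\e\in S$. The conditional mean of $f(X^T_\bi)$ is $P_{S\setminus T}f$, evaluated at the shocks of cell $\bi$. Hence the conditional mean of $N^{-1}\sum_\bi\nabla_\bi f$ is $H_S(f)$.

Interchanging $U_\bj$ and $U_\bj'$, for one label $\bj$ of type $\e\in S$, preserves the joint law of the shocks. It reverses the sign of $\nabla_\bi f$ when $\bi\odot\e=\bj$ and leaves all other terms unchanged. Let $(\omega_\bj)$ be independent Rademacher signs, independent of the shocks, and put $\omega^S_\bi=\prod_{\e\in S}\omega_{\bi\odot\e}$. Then $(\nabla_\bi f)_{\bi,f}$ and $(\omega_\bi^S\nabla_\bi f)_{\bi,f}$ have the same law. By Jensen's inequality and the triangle inequality,
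\begin{equation}\label{eq:sym}
\E\sup_{f\in\calG}|H_S(f)|\le2^{|S|}\,\E\sup_{f\in\calG}|\Xi(f)|,\qquad
\Xi(f):=\frac1N\sum_{\bi\in[\bN]}\omega^S_\bi f(X_\bi).
\end{equation}

\textbf{Step 3 (the capacity bound).} Fix the data. Apply Definition~\ref{def:class}(iii) to the empirical measure, and choose one member of $\calG$ from each ball that meets $\calG$. This gives a set $\calG_0\subset\calG$ with $|\calG_0|\le e^V$ such that every $f\in\calG$ is within $4\varepsilon(\EN F^2)^{1/2}$ of $\calG_0$ in the empirical $L_2$ norm. Note that $|\Xi(f)|\le(\EN f^2)^{1/2}$ for any function $f$. With $s=\lfloor V\rfloor\ge V/2$, Lemma~\ref{lem:chaos} gives
\[
\E_\omega\max_{f\in\calG_0}|\Xi(f)|\le e^{V/(2s)}\max_{f\in\calG_0}\bigl(\E_\omega|\Xi(f)|^{2s}\bigr)^{1/(2s)}
\lesssim\sqrt{\phi_S(V)}\,\sup_{f\in\calG}(\EN f^2)^{1/2}.
\]
Taking expectations and using \eqref{eq:sym}, we obtain
\begin{equation}\label{eq:B}
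\E\sup_{f\in\calG}|H_S(f)|\lesssim\sqrt{\phi_S(V)}\,\hat\sigma(\calG)+\varepsilon\|F\|_{P,2}.
\end{equation}

Let $\calR_0$ be the set of patterns for which the minimum in $\mathfrak B$ is attained by its second argument. Put $\phi=\max_{S\in\calR_0}\phi_S(V)$, with $\phi=0$ if $\calR_0$ is empty. Then
\begin{equation}\label{eq:phiB}
\sigma\sqrt\phi+\|F\|_{P,r}\,\phi^{1-1/r}\le\mathfrak B .
\end{equation}
In \eqref{eq:hoeff}, use \eqref{eq:B} for $S\in\calR_0$ and \eqref{eq:A} for the other patterns. This gives
\begin{equation}\label{eq:C}
\E\|\EN-P\|_\calG\lesssim\mathfrak B+\sqrt\phi\,\hat\sigma(\calG).
\end{equation}

\textbf{Step 4 (the empirical radius).} Following \citet{vdVW}, we bound the empirical radius in terms of itself. The essential point here is that squaring preserves adaptedness. For $b>0$, write $f_b=f1\{F\le b\}$ and $a_b=a1\{F\le b\}$, and set
\[
\calF_b=\{f_b:f\in\calF\},\qquad \calF_b^{\rm sq}=\{f_b^2/b:f\in\calF\}.
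\]
The class $\calF_b$ qualifies as $\calG$, with $\tilde a=a_b$. So does $\calF_b^{\rm sq}$. Indeed, with $0/0=0$,
\[
f_b^2/b=\tilde a'\,\tilde h_f,\qquad \tilde a=b^{-1}\bar h\,(a_b\otimes a_b),\qquad \tilde h_f=(h_f\otimes h_f)/\bar h ,
\]
where $\|\tilde a\|\le\|a\|$, $\|\tilde h_f\|\le\|h_f\|$ and $f_b^2/b\le|f_b|$. The entropy condition holds at radius $2\varepsilon$ because $t\mapsto\min\{t^2,b^2\}/b$ is $2$-Lipschitz.

Let $\hat\sigma=\hat\sigma(\calF_b)\le b$. Since $\hat\sigma(\calF_b^{\rm sq})\le\hat\sigma$, inequality \eqref{eq:C} gives
\[
\hat\sigma^2\le\sigma^2+b\,\E\|\EN-P\|_{\calF_b^{\rm sq}}\lesssim\sigma^2+b\mathfrak B+b\sqrt\phi\,\hat\sigma .
\]
Hence $\hat\sigma\lesssim\sigma+\sqrt{b\mathfrak B}+b\sqrt\phi$. Substitute this into \eqref{eq:C} for $\calF_b$, and use \eqref{eq:phiB} and $\sqrt{b\phi\mathfrak B}\le b\phi+\mathfrak B$. We obtain
\[
\E\|\EN-P\|_\calF\le\E\|\EN-P\|_{\calF_b}+2P[F1\{F>b\}]\lesssim\mathfrak B+b\phi+P[F1\{F>b\}].
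\]
If $\phi=0$, let $b\to\infty$. Otherwise take $b=\|F\|_{P,r}\phi^{-1/r}$. Each of the last two terms is then at most $\|F\|_{P,r}\phi^{1-1/r}\le\mathfrak B$, which proves \eqref{eq:max1}.

For any $b>0$, we may now apply \eqref{eq:max1} to $\calF_b^{\rm sq}$, for which the analogue of $\mathfrak B$ is at most $2\mathfrak B$. Together with
\[
\EN f^2\le\sigma^2+b\|\EN-P\|_{\calF_b^{\rm sq}}+\EN[F^21\{F>b\}],
\]
this proves \eqref{eq:max2}, after doubling $C_K$. \qed

\subsection{Auxiliary Lemmas}\label{sec:aux}

Part (iii) of the first lemma is a discrete form of the box theorem of \citet{BT}. We prove it by the entropy argument of \citet{CGFS}.

\begin{lemma}[Properties of $\phi_S$]\label{lem:phi}
Let $S$ be a pattern and let $V\ge1$.
\begin{enumerate}[(i)]
\item $\phi_S$ is non-decreasing, $\phi_S(V)\le\min\{1,V/n\}$, and $\phi_S(cV)\le c^K\phi_S(V)$ for $c\ge1$.
\item $\phi_S(V)\le(V/n^{k_S})^{\nu_S}$, with equality if the array is balanced and $n^{k_S-1}\le V\le n^{k_S}$.
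\item If $B\subset[\bN]$ and $|\{\bi\odot\e:\bi\in B\}|\le V$ for every $\e\in S$, then $|B|\le N\phi_S(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Monotonicity is clear. For feasible $(x_k)$ and any $\e\in S$, we have $\prod_k(x_k/N_k)\le\prod_{k\in\e}(x_k/N_k)\le\min\{1,V/n\}$. If $(x_k)$ is feasible for $cV$, then $x_k'=\max\{x_k/c,1\}$ is feasible for $V$. Indeed, for each $\e$, either all $x_k'$ with $k\in\e$ equal one, or some factor has been divided by $c$ and none has increased.

(ii) Let $(w_\e)$ attain $\nu_S$. Since $x_k/N_k\le1$, every feasible $(x_k)$ satisfies
\[
\prod_k\frac{x_k}{N_k}\le\prod_{\e\in S^*}\Bigl(\prod_{k\in\e}\frac{x_k}{N_k}\Bigr)^{w_\e}\le\Bigl(\frac V{n^{k_S}}\Bigr)^{\nu_S}.
\]
By linear programming duality, there is $t\in[0,1]^K$ with $\sum_kt_k=\nu_S$ and $\sum_{k\in\e}t_k\ge1$ for all $\e\in S^*$. In the balanced case, put $u=V/n^{k_S}\in[1/n,1]$ and $x_k=nu^{t_k}\in[1,n]$. The product $\prod_{k\in\e}x_k$ is at most $n^{k_S}u=V$ for $\e\in S^*$, and at most $n^{k_S-1}\le V$ for $\e\in S\setminus S^*$. Thus $(x_k)$ is feasible and has value $u^{\nu_S}$.

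(iii) We may assume $B\ne\emptyset$. Let $(I_1,\dots,I_K)$ be uniform on $B$, and define $x_k$ by $\log x_k=\mathrm H(I_k\mid I_1,\dots,I_{k-1})$, where $\mathrm H$ is Shannon entropy. Then $1\le x_k\le N_k$, and the chain rule gives $\prod_kx_k=|B|$. Since conditioning reduces entropy, for $\e\in S$,
\[
\sum_{k\in\e}\log x_k\le\sum_{k\in\e}\mathrm H\bigl(I_k\mid (I_l)_{l\in\e,\,l<k}\bigr)=\mathrm H\bigl((I_k)_{k\in\e}\bigr)\le\log V .
\]
So $(x_k)$ is feasible in \eqref{eq:phi}.
\end{proof}

The next lemma is a finite-array version of the moment bound for chaos on fractional Cartesian products \citep{Blei,BJ}. The proof is the representation-counting argument of \citet{Rud}.

\begin{lemma}[Moments of a sparse chaos]\label{lem:chaos}
Let $(\omega_\bj)$ be independent Rademacher signs. For any real numbers $(c_\bi)$ and any integer $s\ge1$,
\[
\Bigl(\E\Bigl|\frac1N\sum_{\bi\in[\bN]}c_\bi\prod_{\e\in S}\omega_{\bi\odot\e}\Bigr|^{2s}\Bigr)^{1/(2s)}
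\le\Bigl(\frac\pi2\Bigr)^{|S|}\sqrt{\phi_S(s)}\,\Bigl(\frac1N\sum_{\bi\in[\bN]}c_\bi^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $(z_\bj)$ be i.i.d.\ uniform on the unit circle, and realise $\omega_\bj$ as the sign of $\mathrm{Re}\,z_\bj$. Then $\E[z_\bj\mid\omega_\bj]=(2/\pi)\omega_\bj$. For each $\bi$, the labels $\bi\odot\e$, $\e\in S$, are distinct. By Jensen's inequality, it therefore suffices to show that $Q=\sum_\bi c_\bi\prod_{\e\in S}z_{\bi\odot\e}$ satisfies
\[
\E|Q|^{2s}\le\{N\phi_S(s)\}^s\Bigl(\sum_\bi c_\bi^2\Bigr)^s .
\]
Expand $Q^s$. For a monomial $\gamma$ in the variables $z_\bj$, let $\mathcal T_\gamma$ be the set of tuples $(\bi^1,\dots,\bi^s)$ that produce $\gamma$. If $\mathcal T_\gamma$ is non-empty, then $\gamma$ involves at most $s$ labels of each type $\e\in S$. Each entry of a tuple in $\mathcal T_\gamma$ belongs to the set $B_\gamma$ of cells $\bi$ such that $z_{\bi\odot\e}$ occurs in $\gamma$ for all $\e\in S$. Lemma~\ref{lem:phi}(iii) gives $|\mathcal T_\gamma|\le|B_\gamma|^s\le\{N\phi_S(s)\}^s$. Distinct monomials are orthonormal, so by the Cauchy--Schwarz inequality,
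\[
\E|Q^s|^2=\sum_\gamma\Bigl(\sum_{\mathcal T_\gamma}c_{\bi^1}\cdots c_{\bi^s}\Bigr)^2
\le\{N\phi_S(s)\}^s\sum_\gamma\sum_{\mathcal T_\gamma}c_{\bi^1}^2\cdots c_{\bi^s}^2 .
\]
The last double sum equals $(\sum_\bi c_\bi^2)^s$.
\end{proof}

The last lemma is the usual variance bound for a Hoeffding component.

\begin{lemma}[Second moments]\label{lem:var}
For every pattern $S$ and every square-integrable $g$ with values in a separable Hilbert space, $\E\|H_S(g)\|^2\le\E\|g\|^2/N_S$.
\end{lemma}

\begin{proof}
Consider the summands of $H_S(g)$ at two cells $\bi$ and $\bi'$. If $\bi\odot\e\ne\bi'\odot\e$ for some $\e\in S$, then $U_{\bi\odot\e}$ enters only the first summand, and integrating it out shows that their expected inner product is zero. The remaining pairs form a fraction $1/N_S$ of all pairs, and each has expected inner product $\E\|\pi_Sg\|^2\le\E\|g\|^2$.
\end{proof}

\end{document}
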